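\documentclass{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Integrability Thresholds for Shape Alignment\\ by Allen-Cahn Convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solano, Darbon and Younes compare two shapes through the least cost of driving one to the other with a convective Allen-Cahn equation. The normal velocity is penalized in $L^p([0,1],L^r(\R^d))$, with $2/p+d/r<1$. This paper determines how far these exponents can be lowered, for $d\geq 2$, fixed diffusion, bounded Lipschitz shapes and a Sobolev end-point term. Taken as an infimum over bounded controls, the discrepancy separates shapes if $\min(p,r)\geq 2$ or $1/p+d/r\leq 1$, and it is identically zero otherwise. In the second case, reaching a different shape up to a small fixed error, with normal velocity at most $M$, requires a control norm of order $M^{1-\lambda}$, up to logarithms, where $\lambda=\min\{2/\min(p,r),\,1/p+d/r\}$. The explicit time discretization, without enforcement of the maximum principle, has a different threshold. Its optimal values stay away from zero as the time step vanishes if and only if $2/p+d/r\leq 1$, and beyond this line we find the exact order of the least control norm. Between the two thresholds, and in particular for $p=r=2$, the discrete optimal values do not converge to the continuous one.
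\end{abstract}

\section{Introduction}

Measuring the difference between two shapes by the effort needed to deform one into the other is an idea that goes back to D'Arcy Thompson \cite{Thompson}, and it underlies diffeomorphic registration \cite{Beg,Younes}. It succeeds only when the effort is measured in a strong enough norm. Michor and Mumford \cite{MM} showed that the $L^2$ norm of the normal velocity of a hypersurface induces a distance that is identically zero. The point at which such a collapse occurs has since been studied for other metrics, including Sobolev metrics on diffeomorphism groups \cite{JM}.

In order to allow changes of topology, Solano, Darbon and Younes \cite{SDY} represent a shape by a phase field. The field is driven by a smooth vector field $v$ and by a normal velocity $u\in L^p([0,1],L^r(\R^d))$. Assuming $2/p+d/r<1$, they construct mild solutions, define a discrepancy by optimal control, and characterize the minimizers of a time-discretized problem. Their assumption comes from a contraction argument, and it excludes the quadratic cost $p=r=2$. One may therefore ask which exponents are really needed for the discrepancy to distinguish shapes. The zigzags of \cite{MM} do not answer this question, because the interface now diffuses and the control is charged over a volume.

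The closest earlier results concern parabolic equations with rough drifts. The maximum principle of Krylov \cite{Krylov76} and Tso \cite{Tso} was extended to mixed norms with $1/p+d/r\leq1$ by Nazarov \cite{Nazarov}, and Krylov \cite{Krylov20} used this extension to solve stochastic differential equations. Beyond this line, \cite[Example 2.1]{Krylov20} exhibits drifts for which no solution starts from the origin. Such an example concerns a single point and does not decide whether a whole shape can be changed. Indeed, it is classical that bounded solutions satisfy an energy estimate as soon as the drift is square integrable (see, e.g., \cite{LBL}), and $p=r=2$ lies beyond the line.

In this paper, we show that these two known estimates together account for all the exponents at which the discrepancy is nontrivial. For every other pair $(p,r)$, in dimension $d\geq2$, we construct controls of arbitrarily small norm that bring any bounded Lipschitz shape arbitrarily close to any other. Their norm is optimal, up to logarithms, among controls of the same amplitude. The construction borrows three ideas: the trapping of a diffusion by a bounded drift (see \cite{LuS}), dyadic branching \cite{KM,Xia}, and the ``crushed ice'' effect, by which many tiny holes cool a whole domain \cite{RT,CM}. We also show that the explicit time discretization of \cite{SDY} collapses sooner, precisely when $2/p+d/r>1$, because a control can exploit the instability of an explicit convection step. For this scheme, the assumption of \cite{SDY} can be extended to the case of equality and no further.

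Section \ref{sec:main} states the two main theorems, and section \ref{sec:oc} translates them into statements on the discrepancy. The lower and upper bounds in continuous time are proved in sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:disc} treats discrete time.

\section{Main theorems}\label{sec:main}

\subsection{Summary of notation}
We fix $d\geq2$, $\sigma>0$ and $W\geq0$, and let $\nu=\sigma^2/2$. As in \cite{SDY}, $V$ is a Hilbert space continuously embedded in the space of $C^1$ vector fields that are bounded with bounded derivative, and
\[
I(\xi)=W\xi^2(\xi-1)^2(\xi-1/2)\,\one_{[0,1]}(\xi).
\]
We denote by $L$ the Lipschitz constant of $I$. One has $|I(\xi)|\leq L\min(1,|\xi|)$ and $I(1-\xi)=-I(\xi)$.

The conjugate exponent of $q\in[1,\infty]$ is $q^*$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. We let $\eta_\tau$ be the centered Gaussian density with covariance $\tau^2\,\mathrm{Id}$, and $P_th=\eta_{\sigma\sqrt t}\star h$. For $0<t\leq1$ and $1\leq q\leq q'\leq\infty$, Young's inequality gives
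\begin{equation}\label{eq:heat}
\|P_th\|_{W^{1,q'}}\leq C\,t^{-\frac12-\frac d2(\frac1q-\frac1{q'})}\|h\|_{L^q}.
\end{equation}

A \emph{shape} is a nonempty bounded open subset of $\R^d$ with Lipschitz boundary, not necessarily connected. A shape $A$ has finite perimeter, $|\partial A|=0$ and $\one_A\in H^{1/4}$. Distinct shapes differ by a set of positive measure. We let $\mathcal D=\{f_0\in L^1:0\leq f_0\leq1\}$.

A control $(u,v)$ is \emph{admissible} if $u:[0,1]\times\R^d\to\R$ is measurable and bounded with bounded support, and $v\in L^\infty([0,1],V)$. For $p,r\in[1,\infty]$, we write
\[
\|u\|_{p,r}=\|u\|_{L^p([0,1],L^r)},\qquad \|(u,v)\|_{p,r}=\|u\|_{p,r}+\|v\|_{L^p([0,1],V)}.
\]
Constants $c,C>0$ may depend on $d,\sigma,W,V,p,r$, on the shapes and on the parameter $\psi$ introduced below. In the upper bounds they may also depend on the required accuracy. They never depend on the amplitude $M$ or on the number $N$ of time steps.

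\subsection{Useful properties of the evolution equation}
The state equation of \cite{SDY} is
\begin{equation}\label{eq:pde}
\partial_tf=\nu\Delta f+I(f)+u|\nabla f|-v^T\nabla f,\qquad f(0)=f_0 .
\end{equation}
For admissible controls and $f_0\in\mathcal D$, it has a unique mild solution \cite[Theorem 1]{SDY}. A solution, or a difference of two solutions with the same control, solves a linear equation with bounded coefficients, so that the classical theory \cite[Chapters III and IV]{LSU} applies. We use the following facts from it. The solution belongs to $C([0,1],L^2)\cap L^2([0,1],H^1)$, obeys the comparison principle, and takes values in $[0,1]$. For every $q<\infty$, it belongs locally, for $t>0$, to the space $W^{2,1}_q$ of functions with $f,\nabla f,\nabla^2f,\partial_tf\in L^q$. This holds up to $t=0$ if $f_0\in C_c^\infty$.

We denote by $S_tf_0$ the solution with $u=0$ and $v=0$. It is continuous in $t$ with values in $L^1$.

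\begin{Lemma}\label{lem:free}
Let $f_0,g_0\in\mathcal D$, $q\in[1,\infty]$ and $t\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item $\|S_tf_0-S_tg_0\|_{L^q}\leq e^L\|f_0-g_0\|_{L^q}$, and $\|\nabla S_tg_0\|_{L^q}\leq e^L\|\nabla g_0\|_{L^q}$ if $g_0\in C_c^\infty$.
\item If $t\geq1/2$, then $\|S_tf_0-S_tg_0\|_{W^{1,q}}\leq C\|f_0-g_0\|_{L^1}$.
\item If $S_1f_0=S_1g_0$, then $f_0=g_0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The difference $w$ satisfies $|\partial_tw-\nu\Delta w|\leq L|w|$, so that $|w(t)|\leq e^{Lt}P_t|w(0)|$. This gives (i), the gradient bound being obtained by comparing $g_0$ with its translates. It also gives $\|w(t)\|_{L^q}\leq C\|w(0)\|_{L^1}$ for $t\geq1/4$, and (ii) follows from \eqref{eq:heat} and Duhamel's formula started at time $1/4$. Part (iii) is the backward uniqueness theorem \cite{LM}: a solution of $|\partial_tw-\nu\Delta w|\leq L|w|$ in $C([0,1],L^2)\cap L^2([0,1],H^1)$ that vanishes at $t=1$ vanishes identically.
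\end{proof}

\subsection{Main results}
\begin{Definition}
For $p,r\in[1,\infty]$, let
\[
\lambda=\lambda(p,r)=\min\left\{\frac{2}{\min(p,r)},\ \frac1p+\frac dr\right\},\qquad \mu=\frac2p+\frac dr .
\]
Given distinct shapes $A$ and $B$, let $\eps_0=\frac12\|S_1\one_A-S_1\one_B\|_{L^{r^*}}$, which is positive by Lemma \ref{lem:free}. For $\eps,M>0$, let $\mathcal C_\eps(M)$ be the infimum of $\|(u,v)\|_{p,r}$ over the admissible controls with $|u|\leq M$ for which the solution of \eqref{eq:pde} with $f_0=\one_A$ satisfies
\begin{equation}\label{eq:target}
\|f(1)-S_1\one_B\|_{W^{1,r^*}}\leq\eps .
\end{equation}
\end{Definition}

As in \cite{SDY}, the target undergoes the uncontrolled evolution. The assumption made there is $\mu<1$.

\begin{Theorem}\label{th:cont}
Let $d\geq2$ and $p,r\in[1,\infty]$, let $A\neq B$ be shapes, and let $0<\eps\leq\eps_0$. There are $c,C>0$ such that the following holds for all large enough $M$.
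\begin{enumerate}[label=(\roman*)]
\item If $\lambda\leq1$, then $c\leq\mathcal C_\eps(M)\leq C$.
\item If $\lambda>1$, then
\[
c\,M^{1-\lambda}\leq\mathcal C_\eps(M)\leq C\,M^{1-\lambda}(\log M)^{d+1},
\]
and the logarithmic factor can be dropped when $p\leq r<dp$.
\end{enumerate}
The upper bounds are obtained with $v=0$ and with $u$ taking only the values $0$ and $\pm M$.
\end{Theorem}

We now turn to the discrete-time evolution of \cite[Section 5.1]{SDY}. Fix $\psi\geq0$ and let $\chi(z)=\sqrt{|z|^2+\psi^2}-\psi$. Given an integer $N$, $\dt=1/N$, and controls $u_k\in L^r$, $v_k\in V$, the scheme is\footnote{The factor $\dt$ is placed as in \cite[Section 6.1]{SDY}. We subtract $\psi$ in the definition of $\chi$ so that the properties $\chi(0)=0$ and $\chi(z)\leq|z|$, which are used in \cite{SDY}, hold. The upper bound in Theorem \ref{th:disc} remains true, with the same proof, without this subtraction.}
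\begin{equation}\label{eq:scheme}
\begin{gathered}
f_1=P_{\dt}\one_A,\qquad f_{k+1}=P_{\dt}\big(f_k+\dt\,I(f_k)+\dt\,F_k\big),\quad k=1,\dots,N-1,\\
F_k=u_k\,\chi(\nabla f_k)-v_k^T\nabla f_k .
\end{gathered}
\end{equation}
We identify the controls with functions that are constant on each $[k\dt,(k+1)\dt)$ and vanish on $[0,\dt)$. Let $g^A_k$ and $g_k^B$ be the uncontrolled sequences started from $A$ and $B$. Let $\mathcal C^{\rm disc}_\eps(N)$ be the infimum of $\|(u,v)\|_{p,r}$ subject to $\|f_N-g^B_N\|_{W^{1,r^*}}\leq\eps$.

\begin{Theorem}\label{th:disc}
Under the assumptions of Theorem \ref{th:cont}, there are $c,C>0$ such that the following holds for all large enough $N$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu\leq1$, then $\mathcal C^{\rm disc}_\eps(N)\geq c$.
\item If $\mu>1$, then
\[
c\,N^{(1-\mu)/2}(\log N)^{1/p}\leq\mathcal C^{\rm disc}_\eps(N)\leq C\,N^{(1-\mu)/2}(\log N)^{1/p}.
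\]
\end{enumerate}
\end{Theorem}

We add a few comments on these statements.

\begin{enumerate}[label={\bf\arabic*.},wide]
\item When $p=r$, the assumption of \cite{SDY} reads $p>d+2$. The threshold is $p\geq d+2$ for the scheme, and it is $p\geq2$, in every dimension $d\geq 2$, for the evolution equation.

\item In the coordinates $(1/p,1/r)$, the set $\{\lambda\leq1\}$ is the union of the square $[0,1/2]^2$ and the triangle $1/p+d/r\leq1$. It is not convex. It contains the points corresponding to $L^2L^2$ and $L^1L^\infty$, but no other point of the segment that joins them.

\item Along a given solution, $u|\nabla f|$ can be written $b^T\nabla f$ with $|b|\leq|u|$, and $b^T\nabla f$ can be written $u|\nabla f|$ with $|u|\leq|b|$. Since $W=0$ is allowed, the bounds of Theorem \ref{th:cont} also hold for the linear heat equation controlled by a drift.

\item The proof of Theorem \ref{th:disc} uses states with very large values. We make no claim about the modified scheme of \cite[Section 6.1]{SDY}, which forces the state to remain bounded.
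\end{enumerate}

\section{Optimal control problem}\label{sec:oc}

Fix positive numbers $C_{\rm top}$, $C_U$ and $m$. With an end-point term of the form proposed in \cite[Section 6.2.4]{SDY}, the objective function is
\[
E(u,v)=C_{\rm top}\|u\|_{p,r}^p+\|v\|^p_{L^p([0,1],V)}+C_U\|f(1)-S_1\one_B\|^m_{W^{1,r^*}},\qquad f(0)=\one_A,
\]
where the power $p$ is omitted if $p=\infty$. Let $\rho_\sigma(A,B)$ be its infimum over admissible controls, and let $d_\sigma(A,B)=\min(\rho_\sigma(A,B),\rho_\sigma(B,A))$. If $\mu<1$ and $p,r<\infty$, this is also the infimum over all the controls of \cite{SDY}. Indeed, admissible controls are then dense, and the contraction in \cite[Corollary 2]{SDY} is affine and bounded in $(u,v)$, so that its fixed point depends continuously on the control. Define $d_\sigma^N(A,B)$ in the same way from \eqref{eq:scheme}, with $f_N-g_N^B$ in the end-point term.

\begin{Corollary}
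Let $d\geq2$ and $p,r\in[1,\infty]$, and let $A\neq B$ be shapes. Then $d_\sigma(A,B)>0$ if $\lambda\leq1$, and $d_\sigma(A,B)=0$ if $\lambda>1$. Moreover, $\liminf_{N}d^N_\sigma(A,B)>0$ if $\mu\leq1$, and $d_\sigma^N(A,B)\to0$ if $\mu>1$. In particular, if $\lambda\leq1<\mu$, as is the case for $p=r=2$, then
\[
\lim_{N\to\infty}d^N_\sigma(A,B)=0<d_\sigma(A,B).
\]
\end{Corollary}
\begin{proof}
If $\lambda\leq1$, Theorem \ref{th:cont} shows that every admissible control either has norm at least $c$ or misses the target by more than $\eps_0$. If $\lambda>1$, let $M\to\infty$ and then $\eps\to0$. The same arguments apply with $A$ and $B$ exchanged and, using Theorem \ref{th:disc}, in discrete time.
\end{proof}

\section{Lower bounds in continuous time}\label{sec:lower}

We first show that small controls have a small effect when $\lambda\leq1$, and then deduce the bound for $\lambda>1$ by interpolation.

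\subsubsection*{Preliminary lemma}
The following is a form of the Krylov-Tso estimate \cite{Krylov76,Tso}. We recall Tso's argument, because we need the restriction on the gradient in the domain of integration.

\begin{Lemma}\label{lem:abp}
Let $R\geq1$, $q>d+2$ and $z\in W^{2,1}_q((0,1)\times\{|x|<R\})$. Assume that $z\leq1$, and that $z\leq0$ when $t=0$ or $|x|=R$. Then
\[
(\max z_+)^{d+1}\leq CR^d\iint_{\{z\geq0,\ |\nabla z|\leq1\}}(\partial_tz-\nu\Delta z)_+^{d+1}\,dx\,dt .
\]
\end{Lemma}
\begin{proof}
Assume that $K=\max z>0$, and first that $z$ is smooth. If $|\xi|<K/(4R)$ and $K/2<a<3K/4$, the function $a+\xi^Tx$ takes values in $(K/4,K)$ on the closed ball. There is thus a first time at which $z$ touches it, and the contact point is interior in $x$. At this point,
\[
z>K/4,\qquad \nabla z=\xi,\qquad \partial_tz\geq0,\qquad\nabla^2z\leq0 .
\]
The map $(t,x)\mapsto(\nabla z,z-x^T\nabla z)$ therefore sends the set of contact points onto a set of measure $cK^{d+1}R^{-d}$. Its Jacobian has absolute value $|\partial_tz\det\nabla^2z|$. At contact points this is at most $C(\partial_tz-\nu\Delta z)^{d+1}$, by the inequality of arithmetic and geometric means. The area formula gives the result, with the integral restricted to $\{z>K/4,\,|\nabla z|<K/4\}$. The general case follows by approximation in $W^{2,1}_q$, under which $z$ and $\nabla z$ converge uniformly.
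\end{proof}

\subsubsection*{Small controls have a small effect}
\begin{Proposition}\label{prop:stab}
Assume that $\lambda(p,r)\leq1$. Let $(u_n,v_n)$ be admissible controls with $\|u_n\|_{p,r}\to0$ and $\|v_n\|_{L^1([0,1],V)}\to0$, and let $f_n$ be the corresponding solutions with initial value $\one_A$, where $A$ is a shape. Then $f_n(1)\to S_1\one_A$ in $L^1_{\rm loc}$.
\end{Proposition}
\begin{proof}
We omit the index $n$ in the estimates. Take $g_0\in\mathcal D\cap C_c^\infty$ and let $g(t)=S_tg_0$. By Lemma \ref{lem:free}, there is a number $G$ that bounds $\nabla g(t)$ in both $L^2$ and $L^\infty$.

\emph{Case 1: $\min(p,r)\geq2$.} Let $w=f-g$ and $y=\|w\|_{L^2}^2$. Testing the equation for $w$ with $w$, and integrating $w\,v^T\nabla w$ by parts, we get
\[
\tfrac12y'+\nu\|\nabla w\|_{L^2}^2\leq Ly+\|uw\|_{L^2}(\|\nabla w\|_{L^2}+G)+C\|v\|_V(y+G\sqrt y).
\]
Since $|w|\leq1$, H\"older's inequality gives $\|uw\|_{L^2}\leq\|u\|_{L^r}\|w\|_{L^2}^{1-2/r}\leq\|u\|_{L^r}\sqrt{1+y}$. Hence
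\[
y'\leq2Ly+\omega(1+y),\qquad \omega=C\big(\|u\|_{L^r}^2+G\|u\|_{L^r}+(1+G)\|v\|_V\big).
\]
As $p\geq2$, we have $\int_0^1\omega\,dt\to0$. Gronwall's lemma gives $\limsup_n\|f_n(1)-S_1g_0\|_{L^2}\leq e^L\|\one_A-g_0\|_{L^2}$, and we let $g_0\to\one_A$ in $L^2$.

\emph{Case 2: $\min(p,r)<2$ and $1/p+d/r\leq1$.} Here $r\geq d\geq2$, so that $p<2$ and $r>2d$. Decreasing $p$ if needed, we assume that $1/p+d/r=1$. In the spirit of the interpolation arguments of \cite{Nazarov,Krylov20}, let
\[
a(t)=\|u(t)\|_{L^r}^p,\qquad \tilde u=(|u|-a)_+ .
\]
If $r=\infty$, then $p=1$ and $\tilde u=0$. Otherwise $p(r-d)=r$, and $\int\tilde u^{d+1}dx\leq a^{d+1-r}\|u\|_{L^r}^r=a$ whenever $a>0$. In both cases,
\begin{equation}\label{eq:split}
\iint\tilde u^{d+1}\,dx\,dt\leq\int_0^1a\,dt=\|u\|_{p,r}^p\to0 .
\end{equation}
Choose $g_0\geq\one_A$ and let $\bar f\geq f$ be the controlled solution with initial value $g_0$. For $\delta\in(0,1)$, set
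\[
w=e^{-Lt}(\bar f-g),\qquad z=w-\delta(\langle x\rangle+\nu d\,t)-(G+2)\int_0^t\big(a(s)+\|v(s)\|_{L^\infty}\big)\,ds .
\]
Then $z\leq1$, and $z\leq0$ when $t=0$ or $|x|\geq1/\delta$. Where $z\geq0$ and $|\nabla z|\leq1$, we have $w\geq0$ and $|\nabla w|\leq2$, and therefore $\partial_tw-\nu\Delta w\leq(|u|+|v|)(G+2)$. Since $\Delta\langle x\rangle\leq d$, it follows that $\partial_tz-\nu\Delta z\leq(G+2)\tilde u$ almost everywhere on this set.

Lemma \ref{lem:abp} with $R=1/\delta$ and \eqref{eq:split} show that $\max z_+\to0$. Letting $n\to\infty$ and then $\delta\to0$, we obtain $\limsup_nf_n(1,x)\leq S_1g_0(x)$ for all $x$. Because $|\partial A|=0$, we can let $g_0\to\one_A$ in $L^1$, and Lemma \ref{lem:free}(ii) gives $\limsup_nf_n(1,x)\leq S_1\one_A(x)$. The same argument with $g_0\leq\one_A$ and $w=e^{-Lt}(g-\bar f)$ gives the opposite inequality for the lower limit. We conclude by dominated convergence.
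\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:cont}]
A sequence of solutions satisfying \eqref{eq:target} with $\eps\leq\eps_0$ cannot have $f_n(1)\to S_1\one_A$ in $L^1_{\rm loc}$, since lower semicontinuity of the $L^{r^*}$ norm would give $2\eps_0\leq\eps_0$. Together with Proposition \ref{prop:stab}, this proves the lower bound in (i).

If $\lambda>1$, the pair $(p',r')=(\lambda p,\lambda r)$ satisfies $\lambda(p',r')=1$, and $|u|\leq M$ implies
\[
\|u\|_{p',r'}^\lambda=\big\||u|^\lambda\big\|_{p,r}\leq M^{\lambda-1}\|u\|_{p,r}.
\]
Proposition \ref{prop:stab}, applied with $(p',r')$, thus excludes a sequence satisfying \eqref{eq:target} with $M_n\geq1$, $|u_n|\leq M_n$ and $M_n^{\lambda-1}\|(u_n,v_n)\|_{p,r}\to0$. This is the lower bound in (ii).
\end{proof}

\section{Construction of controls with small norm}\label{sec:upper}

The upper bounds in Theorem \ref{th:cont} are obtained in three steps.
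\begin{enumerate}
\item Show that a control of size $M$ can carry a droplet of either phase, with radius $1/M$, at speed $M/2$.
\item Bring one droplet to each cube in which the phase must change, and split it repeatedly until the droplets form a fine lattice.
\item Hold this lattice in place until diffusion has converted the cube, and then switch off the control.
\end{enumerate}

In this section $v=0$, and $(h,\bar u)$ denotes either $(f,u)$ or $(1-f,-u)$. In both cases,
\[
\partial_th=\nu\Delta h+I(h)+\bar u|\nabla h|,\qquad0\leq h\leq1 .
\]

\subsubsection*{Preliminary lemmas}
Given $T\leq1$ and $b\in(0,1/2]$, define for $t\in[0,T]$
\begin{equation}\label{eq:radius}
\beta(t)=\frac{b}{(1+M^2(T-t))^2},\qquad R(t)=\frac{4\nu}{M}\log\frac1{\beta(t)} .
\end{equation}
The \emph{tube} around a path $\gamma:[0,T]\to\R^d$ is the set $\{(t,x):0\leq t\leq T,\ |x-\gamma(t)|<R(t)\}$.

\begin{Lemma}\label{lem:tube}
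Let $\gamma$ be continuous and piecewise affine with $|\dot\gamma|\leq M/2$. Assume that $\bar u=-M$ in its tube and that $h(0,x)=0$ for $|x-\gamma(0)|<R(0)$. Then
\[
h(t,x)\leq C_0b+LT\qquad\text{for }t\leq T\text{ and }|x-\gamma(t)|\leq1/M,
\]
where $C_0\geq 1$ depends only on $d$ and $\nu$.
\end{Lemma}
\begin{proof}
Let $\phi(y)=\exp(\langle y\rangle/(4\nu))$. One has
\[
\nu\Delta\phi-\frac12|\nabla\phi|\leq\frac{\phi}{4\nu}\left(\frac14+\frac{\nu d}{\langle y\rangle}-\frac{|y|}{2\langle y\rangle}\right).
\]
The right-hand side is negative for large $|y|$, so that it is bounded above by some $C_1>0$. Define
\[
\Phi(t,x)=\beta(t)\,\phi\big(M(x-\gamma(t))\big)+C_1M^2\int_0^t\beta(s)\,ds+Lt .
\]
Since $\beta'\geq0$ and $|\dot\gamma|\leq M/2$,
\[
\partial_t\Phi-\nu\Delta\Phi+M|\nabla\Phi|\geq L+M^2\beta\Big(\frac12|\nabla\phi|-\nu\Delta\phi+C_1\Big)\geq L .
\]
Outside the tube, $\Phi\geq1$ by \eqref{eq:radius}. Hence $z=h-\Phi$ is nonpositive outside the tube and at $t=0$. Inside the tube, $\partial_tz-\nu\Delta z\leq M|\nabla z|$. Testing with $z_+$ gives $\frac{d}{dt}\|z_+\|_{L^2}^2\leq\frac{M^2}{2\nu}\|z_+\|_{L^2}^2$, so that $h\leq\Phi$. Since $M^2\int_0^T\beta\leq b$, the lemma holds with $C_0=C_1+\exp(\sqrt2/(4\nu))$.
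\end{proof}

\begin{Lemma}\label{lem:energy}
Let $\zeta\in C_c^\infty(\R^d)$, $\kappa\geq0$ and $w=(h-\kappa)_+$. For $0\leq s\leq t\leq1$,
\[
\int\zeta^2w(t)^2+\nu\int_s^t\!\!\int\zeta^2|\nabla w|^2\leq\int\zeta^2w(s)^2+C_\zeta(t-s)+\frac2\nu\int_s^t\!\!\int\zeta^2\bar u_+^2 ,
\]
where $C_\zeta=\int(8\nu|\nabla\zeta|^2+2L\zeta^2)$.
\end{Lemma}
\begin{proof}
Test the equation with $\zeta^2w$. Since $0\leq w\leq1$ and $w|\nabla h|=w|\nabla w|$,
\[
\frac12\frac d{dt}\int\zeta^2w^2+\nu\int\zeta^2|\nabla w|^2\leq\int\big(2\nu|\nabla\zeta|+|\zeta|\bar u_+\big)|\zeta||\nabla w|+L\int\zeta^2 .
\]
The result follows from Young's inequality.
\end{proof}

\begin{Lemma}\label{lem:poincare}
Let $Q$ be a cube with side $\ell\geq2/M$, and let $w\in H^1(Q)$ vanish within distance $1/M$ of its center. Then
\[
\int_Qw^2\leq C\,\Pi\int_Q|\nabla w|^2,\qquad\text{where }\ \Pi=\ell^dM^{d-2}\log(\sqrt d\,\ell M).
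\]
\end{Lemma}
\begin{proof}
Put the center at $0$. For almost every unit vector $e$ and for $\varrho e\in Q$, the Cauchy-Schwarz inequality gives
\[
w(\varrho e)^2\leq\int_{1/M}^{\sqrt d\,\ell}s^{1-d}\,ds\ \int_{\{s>0:\,se\in Q\}}|\nabla w(se)|^2s^{d-1}\,ds .
\]
The first factor is at most $M^{d-2}\log(\sqrt d\,\ell M)$. It remains to integrate against $\varrho^{d-1}d\varrho\,de$.
\end{proof}

\subsubsection*{Cubes and cut-off functions}
Fix $\delta\in(0,1/2)$ and let $b=\delta/C_0$. The objects chosen in this step do not depend on $M$, and constants $C_\delta$ may depend on them.

Choose disjoint closed cubes $Q_1,\dots,Q_n$, with common side $\ell_0$ and centers $x_j$, each contained in $A\setminus\overline B$ or in $B\setminus\overline A$. We require their union $\mathcal Q$ to cover the symmetric difference $A\triangle B$ up to measure $\delta$.
\begin{itemize}
\item If $Q_j\subset A\setminus\overline B$, let $(h_j,\bar u_j)=(f,u)$ and pick a point $y_j\notin\overline A$.
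\item If $Q_j\subset B\setminus\overline A$, let $(h_j,\bar u_j)=(1-f,-u)$ and pick a point $y_j\in A$.
\end{itemize}
Thus $h_j(0)=0$ near $y_j$, and $h_j=|f-\one_B|$ on $Q_j$. Since $d\geq2$, we can pick these points so that $y_i-y_j\notin\R(x_i-x_j)$ for $i\neq j$. For every $s\in[0,1]$, the $n$ points $(1-s)y_j+sx_j$ are then distinct, and their mutual distances are bounded below uniformly in $s$.

Choose $R_1$ such that $\{|x|<R_1-1\}$ contains $\overline A$, $\overline B$ and the points $y_j$, and $R_2>R_1$ such that
\begin{equation}\label{eq:tail}
\int_{|x|>R_2}e^{\nu+L+R_1-|x|}\,dx\leq\delta .
\end{equation}
Finally, choose smooth compactly supported functions with values in $[0,1]$ as follows. The functions $\zeta_1,\dots,\zeta_n$ have disjoint supports, with $\zeta_j=1$ on $Q_j$ and $\sum_j|\supp\zeta_j\setminus Q_j|\leq\delta$. The functions $\zeta_+$ and $\zeta_-$ are supported in $A\setminus\mathcal Q$ and $\R^d\setminus(\overline A\cup\mathcal Q)$ respectively, and $\zeta_++\zeta_-=1$ on $\{|x|\leq R_2\}\setminus\mathcal Q$ up to a set of measure $\delta$.

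\subsubsection*{Definition of the control}
The control depends on a waiting time $\theta\in(0,1/4]$ and on an integer $J\geq0$ such that $\ell=2^{-J}\ell_0\geq2/M$. Both are selected at the end of the proof. Let
\[
T_0=\frac2M\max_j|x_j-y_j|,\qquad T_k=T_0+\frac{\sqrt d\,\ell_0}{M}(1-2^{-k}),\qquad T=T_J+\theta .
\]
To each dyadic subcube $Q$ of $Q_j$ with side $\ell$, we associate a path $\gamma_Q$. It starts at $y_j$. At time $T_k$, for $0\leq k\leq J$, it is at the center of the dyadic subcube of side $2^{-k}\ell_0$ that contains $Q$. It is affine between these times and constant on $[T_J,T]$. Consecutive centers are at distance $\sqrt d\,\ell_02^{-k-2}$, so that $|\dot\gamma_Q|\leq M/2$.

We define $u$ by requiring $\bar u_j=-M$ in the tubes around the paths $\gamma_Q$ with $Q\subset Q_j$, and $u=0$ outside all tubes. In particular, $u=0$ for $t>T$.

Since $R(t)\leq C_\delta M^{-1}\log M$ and $T\leq\theta+C_\delta/M$, the following holds for large $M$, uniformly in $J$ and $\theta$. One has $T\leq1/2$. Tubes with different indices $j$ are disjoint, so that $u$ is well defined, and all tubes lie in $\{|x|<R_1\}$. Lemma \ref{lem:tube} applies to $h_j$ and $\gamma_Q$ whenever $Q\subset Q_j$. After time $T_0$, the tubes with index $j$ avoid the supports of $\zeta_\pm$ and of $\zeta_i$ for $i\neq j$.

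\subsubsection*{The state at time $T$}
\emph{Far from the shapes.} For a unit vector $e$, the function $\exp((\nu+L)t+R_1-e^Tx)$ is a supersolution in the half-space $\{e^Tx>R_1\}$, and it is at least $1$ on the boundary. Hence $f\leq e^{\nu+L+R_1-|x|}$, and \eqref{eq:tail} gives $\int_{|x|>R_2}f(T)\leq\delta$.

\emph{Outside the cubes.} On the supports of $\zeta_\pm$, the control acts only before time $T_0$, and only on $n$ balls. Apply Lemma \ref{lem:energy} with $\kappa=0$, taking $h=1-f$ for $\zeta_+$ and $h=f$ for $\zeta_-$. Since $d\geq2$, this gives
\[
\int\zeta_\pm^2|f(T)-\one_A|^2\leq C_\delta T+C_\delta M^2T_0\left(\frac{\log M}M\right)^d\leq C_\delta\big(\theta+M^{-1/2}\big).
\]

\emph{Inside the cubes.} Let $w_j=(h_j-\delta-LT)_+$. On $[T_J,T]\times\supp\zeta_j$ we have $\bar u_j\leq0$, so that Lemma \ref{lem:energy} gives $\int_{T_J}^T\int_{Q_j}|\nabla w_j|^2\leq C_\delta$. There is thus a time $s\in[T_J,T]$ at which $\int_{Q_j}|\nabla w_j(s)|^2\leq C_\delta/\theta$. By Lemma \ref{lem:tube}, $w_j(s)$ vanishes within distance $1/M$ of the center of each dyadic subcube of side $\ell$. Lemma \ref{lem:poincare} then gives $\int_{Q_j}w_j(s)^2\leq C_\delta\Pi/\theta$. Applying Lemma \ref{lem:energy} on $[s,T]$ and summing over $j$, we obtain
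\[
\sum_j\int_{Q_j}w_j(T)^2\leq\delta+C_\delta(\theta+\Pi/\theta).
\]

We now add the three estimates, using the Cauchy-Schwarz inequality, the bound $|\mathcal Q|\leq|A\triangle B|$, and the fact that $\one_A=\one_B$ outside $\mathcal Q$ up to measure $\delta$. This yields
\begin{equation}\label{eq:stateT}
\|f(T)-\one_B\|_{L^1}\leq C\sqrt\delta+C_\delta\big(\theta+\Pi/\theta+M^{-1/2}\big)^{1/2},
\end{equation}
with $C$ independent of $\delta$.

\subsubsection*{The cost of the control}
\begin{proof}[Proof of the upper bounds in Theorem \ref{th:cont}]
Since $f(1)=S_{1-T}f(T)$, Lemma \ref{lem:free}(ii) gives
\[
\|f(1)-S_1\one_B\|_{W^{1,r^*}}\leq C\|f(T)-\one_B\|_{L^1}+C\|\one_B-S_T\one_B\|_{L^1}.
\]
By \eqref{eq:stateT}, we can fix $\delta$, and then $\alpha\in(0,1/4]$, so that \eqref{eq:target} holds for all large $M$ as soon as
\begin{equation}\label{eq:cond}
\ell\geq2/M,\qquad\theta\leq\alpha,\qquad\Pi\leq\alpha\theta .
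\end{equation}
We describe two ways of meeting these conditions.

\emph{A dense lattice held briefly.} Take $J$ with $2\leq\ell M<4$, and $\theta=\Pi/\alpha\leq CM^{-2}$. Then \eqref{eq:cond} holds for large $M$. One such control, with $M$ fixed, proves the upper bound in (i), because $\mathcal C_\eps(M)$ is nonincreasing in $M$.

Let $s=1+M^2(T-t)$, which ranges in $[1,CM]$. We claim that the paths occupy at most $C(M/s)^d$ distinct points at time $t$. For $t\in[T_k,T_{k+1}]$ with $k<J$, there are at most $n2^{(k+1)d}$ points, while $s\leq C+\sqrt d\,\ell_0M2^{-k}\leq CM2^{-k}$. For $t\leq T_0$, there are $n$ points. For $t\geq T_J$, there are at most $CM^d$ points and $s\leq C$. This proves the claim. Since $R(t)\leq CM^{-1}\log(2s)$, we get
\begin{equation}\label{eq:support}
|\{x:u(t,x)\neq0\}|\leq C\left(\frac{\log(2s)}{s}\right)^d .
\end{equation}
Assume that $\lambda>1$ and $p\leq r$, which forces $p,r<\infty$. Then
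\[
\|u\|_{p,r}^p\leq CM^{p-2}\int_1^{CM}\left(\frac{\log(2s)}s\right)^{dp/r}ds .
\]
If $r<dp$, then $\lambda=2/p$ and the integral is bounded, so that $\|u\|_{p,r}\leq CM^{1-\lambda}$. If $r\geq dp$, then $\lambda=1/p+d/r\leq2$ and the integral is at most $CM^{1-dp/r}(\log M)^{1+dp/r}$, so that $\|u\|_{p,r}\leq CM^{1-\lambda}(\log M)^\lambda$.

\emph{A sparse lattice held for a fixed time.} Assume now that $r<p$, so that $\lambda=2/r$. Take $\theta=\alpha$, and let $J$ be the smallest nonnegative integer for which $\ell^dM^{d-2}\log(\sqrt d\,\ell_0M)\leq\alpha^2$. Then $\ell^{-d}\leq CM^{d-2}\log M$. In particular $\ell M\to\infty$, and \eqref{eq:cond} holds for large $M$. At every time,
\[
|\{x:u(t,x)\neq0\}|\leq C\ell^{-d}\left(\frac{\log M}{M}\right)^d\leq CM^{-2}(\log M)^{d+1}.
\]
Hence $\|u\|_{p,r}\leq\|u\|_{\infty,r}\leq CM^{1-\lambda}(\log M)^{(d+1)/r}$.
\end{proof}

Integrating \eqref{eq:support} in time shows that the first control is supported on a set of space-time measure at most $CM^{-2}$. The discrepancy therefore also vanishes if the cost of $u$ is replaced by $\iint\Gamma(|u|)\,dx\,dt$, for any $\Gamma\geq0$ with $\Gamma(0)=0$ and $\liminf_{M\to\infty}\Gamma(M)/M^2=0$. Quadratic growth cannot be weakened even by a logarithm.

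\section{The discrete-time optimal control problem}\label{sec:disc}

\subsection{The uncontrolled scheme}
Let $t_k=k\dt$ and $\tau=\sigma\sqrt{\dt}$. Iterating \eqref{eq:scheme} gives
\begin{equation}\label{eq:duhamel}
f_k=P_{t_k}\one_A+\dt\sum_{j=1}^{k-1}P_{t_{k-j}}\big(I(f_j)+F_j\big).
\end{equation}
By induction, each $f_k$ is smooth, with all its derivatives in $L^1\cap L^\infty$.

\begin{Lemma}\label{lem:consistent}
If $N\to\infty$ and $t_k\to t>0$, then $g_k^A\to S_t\one_A$ in $W^{1,q}$ for every $q\in[1,\infty]$.
\end{Lemma}
\begin{proof}
The map $(s,t)\mapsto P_{t-s}I(S_s\one_A)$ is uniformly continuous from $\{0\leq s\leq t\leq1\}$ to $L^1$. Hence $S_{t_k}\one_A$ satisfies \eqref{eq:duhamel} with $F_j=0$, up to an error that tends to $0$ in $L^1$ uniformly in $k$. The discrete Gronwall lemma gives $\max_k\|g_k^A-S_{t_k}\one_A\|_{L^1}\to0$.

Now compare the discrete and continuous Duhamel formulas in $W^{1,q}$. The reaction terms are bounded in $L^1\cap L^\infty$, so that, by \eqref{eq:heat}, the times later than $t-\delta$ contribute $O(\sqrt\delta)$ to each. The remaining terms converge, because $s\mapsto P_s$ is continuous for $s>0$ in the norm of operators from $L^1$ to $W^{1,q}$. We conclude by letting $\delta\to0$.
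\end{proof}

\subsection{Lower bounds}
Let $X=L^1+L^\infty$. Its norm is monotone with respect to absolute values, is dominated by every $L^q$ norm, and is not increased by $P_t$. Subtracting the controlled and uncontrolled recursions therefore gives
\[
\|f_N-g_N^A\|_X\leq e^L\,\Sigma,\qquad\text{where }\ \Sigma=\dt\sum_{k=1}^{N-1}\|F_k\|_X .
\]
If $\Sigma\to0$ along a sequence with $N\to\infty$, then $f_N-g_N^B\to S_1\one_A-S_1\one_B$ in $L^1_{\rm loc}$ by Lemma \ref{lem:consistent}. This is incompatible with $\|f_N-g_N^B\|_{L^{r^*}}\leq\eps_0$. It thus suffices to show that $\Sigma\to0$ for controls that violate the claimed bounds. We let $\beta_k=\|u_k\|_{L^r}+\|v_k\|_{L^\infty}$ and regard $\beta$ as a piecewise constant function of time, so that $\|\beta\|_{L^p}\leq C\|(u,v)\|_{p,r}$.

\begin{proof}[Proof of Theorem \ref{th:disc}(i)]
Since $\mu\leq1$, we have $\theta:=d/r\in[0,1]$. Decreasing $p$ if needed, we assume that $2/p=1-\theta$. In Fourier variables, $P_{\dt}$ is multiplication by $e^{-\nu\dt|\xi|^2}$. Multiply \eqref{eq:scheme} by the inverse of this factor, which is at least $1+\nu\dt|\xi|^2$, and pair the result with $f_{k+1}$ in $H^{1/4}$. With $\Lambda=(1-\Delta)^{1/4}$, we obtain
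\begin{equation}\label{eq:discenergy}
\frac12\|f_{k+1}\|_{H^{1/4}}^2-\frac12\|f_k\|^2_{H^{1/4}}+\nu\dt\|\nabla f_{k+1}\|_{H^{1/4}}^2\leq\dt\int\big(I(f_k)+F_k\big)\Lambda f_{k+1}.
\end{equation}
We use H\"older's inequality and the Sobolev embeddings of $H^{\theta/4}$ and $H^{3\theta/4}$, which are valid because $3\theta/4<d/2$. They give
\[
\int|F_k||\Lambda f_{k+1}|\leq C\beta_k\|\nabla f_k\|_{H^{\theta/4}}\|\Lambda f_{k+1}\|_{H^{3\theta/4}}\leq C\beta_k\|f_k\|_{H^{1/4+\alpha_1}}\|f_{k+1}\|_{H^{1/4+\alpha_2}},
\]
where $\alpha_1=(3+\theta)/4$ and $\alpha_2=(1+3\theta)/4$. Let
\[
\mathcal E_n=\max_{1\leq k\leq n}\|f_k\|^2_{H^{1/4}}+\dt\sum_{k=1}^n\|f_k\|^2_{H^{5/4}} .
\]
By interpolation, $\big(\dt\sum_{k\leq n}\|f_k\|_{H^{1/4+\alpha}}^{2/\alpha}\big)^{\alpha/2}\leq\mathcal E_n^{1/2}$ for $0<\alpha\leq1$. We also have $1/p+\alpha_1/2+\alpha_2/2=1$, and $\mathcal E_1\leq C\|\one_A\|^2_{H^{1/4}}$. The reaction term satisfies $\int|I(f_k)||\Lambda f_{k+1}|\leq L\|f_k\|_{L^2}\|f_{k+1}\|_{H^{5/4}}$. Summing \eqref{eq:discenergy} and applying H\"older's inequality in time, we get
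\[
\mathcal E_n\leq C+C\|\beta\|_{L^p}\,\mathcal E_n+C\Big(\dt\sum_{k<n}\mathcal E_k\Big)^{1/2}\mathcal E_n^{1/2}.
\]
If $\|\beta\|_{L^p}$ is small enough, then $\mathcal E_n\leq C+C\dt\sum_{k<n}\mathcal E_k$, and hence $\mathcal E_N\leq C$. Since $p,r\geq2$, we have $\|F_k\|_X\leq\beta_k\|\nabla f_k\|_{L^2}$ and $\Sigma\leq\|\beta\|_{L^2}\mathcal E_N^{1/2}\leq C\|(u,v)\|_{p,r}$. Thus $\Sigma\to0$ whenever $\|(u,v)\|_{p,r}\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:disc}(ii)]
Let $\gamma=\frac12+\frac d{2r}$, so that $\mu>1$ means $\gamma>1/p^*$. Assume that $\|(u,v)\|_{p,r}\leq c_0N^{(1-\mu)/2}(\log N)^{1/p}$, where $c_0$ will be chosen small. The constants below do not depend on $c_0$. The sequence $\kappa_j=\dt^{1-\gamma}\beta_j$ then satisfies
\[
\|\kappa\|_{\ell^p}\leq Cc_0(\log N)^{1/p}.
\]
The function $\nabla P_t\one_A$ is bounded by the perimeter of $A$ in $L^1$ and by $Ct^{-1/2}$ in $L^\infty$, hence by $Ct^{-1/(2r)}$ in $L^{r^*}$. The two terms of $F_j$ are bounded by $\beta_j\|\nabla f_j\|_{L^{r^*}}$, in $L^1$ and $L^{r^*}$ respectively. Let $Y_k=t_k^{1/(2r)}\|\nabla f_k\|_{L^{r^*}}$. From \eqref{eq:duhamel}, \eqref{eq:heat} and $|\nabla I(f_j)|\leq L|\nabla f_j|$, we get
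\[
Y_k\leq C+C\dt\sum_{j<k}t_j^{-1/2}Y_j+C\sum_{j<k}(k-j)^{-\gamma}(k/j)^{1/(2r)}\kappa_jY_j .
\]
Since $1/(2r)<\gamma$, the kernel in the last sum is at most $(1/j+1/(k-j))^\gamma$. Its $\ell^{p^*}$ norm in $j$ is therefore bounded uniformly in $k$.

If $p<\infty$, H\"older's inequality gives
\[
Y_k^p\leq C+C\sum_{j<k}\big(\dt\,t_j^{-1/2}+\kappa_j^p\big)Y_j^p,
\]
and the discrete Gronwall lemma yields $Y_k\leq CN^{Cc_0^p}$. If $p=\infty$ and $c_0$ is small, the last term in the inequality for $Y_k$ is at most $\frac12\max_{j<k}Y_j$. The same lemma, applied to $\max_{j\leq k}Y_j$, then yields $Y_k\leq C$.

Fix $\gamma'$ with $\max(1/(2r),1/p^*)<\gamma'<\gamma$. Then
\[
\Sigma\leq\dt\sum_j\beta_jt_j^{-\gamma'}Y_j=N^{\gamma'-\gamma}\sum_j\kappa_jj^{-\gamma'}Y_j\leq CN^{\gamma'-\gamma}\|\kappa\|_{\ell^p}\max_jY_j ,
\]
which tends to $0$ if $c_0$ is small enough.
\end{proof}

\subsection{Upper bound}
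A control of size $1/\tau$ can multiply a bump of width $\tau$ by a large constant in a single step. After $O(\log N)$ steps, the bump carries a mass of order one. We create finitely many such masses and let them diffuse. Since the control acts through $|\nabla f|$, we need a bump whose smoothed version has no critical point on the support of the bump.

\begin{Lemma}\label{lem:bump}
There is a smooth function $\varphi$ supported in $\{|y|\leq1/4\}$ such that $\int\varphi=1$ and $\partial_1(\eta_1\star\varphi)\geq1$ on $\{|y|\leq1/4\}$.
\end{Lemma}
\begin{proof}
Let $\varphi_0$ be a smooth probability density supported in this ball, and let $\varphi=\varphi_0-a\,\partial_1\varphi_0$. The function $-\partial_1^2\eta_1=(1-y_1^2)\eta_1$ has a positive minimum on $\{|y|\leq1/2\}$, so that any large enough $a$ is suitable.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:disc}(ii)]
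\emph{Choice of the masses.} Let $h=S_1\one_B-S_1\one_A$. By Lemma \ref{lem:consistent}, $h$ is a limit in $W^{1,r^*}$ of functions with all derivatives in $L^1\cap L^\infty$. Hence $P_\delta h\to h$ in $W^{1,r^*}$ as $\delta\to0$, including when $r^*=\infty$.

Fix $\delta\in(0,1/4)$ and let $g_*=S_{1-\delta}\one_A$. The function $S_t\one_A$ takes values in $[0,1]$, where $I$ is a polynomial. Classical solutions of a semilinear heat equation with analytic nonlinearity are real analytic in $x$ \cite{Friedman}, so that $g_*$ is analytic. It is integrable and bounded below by $e^{-L}P_{1-\delta}\one_A>0$, hence not constant. Thus $\nabla g_*\neq0$ on a dense set. Approximating the convolution $P_\delta h$ by a Riemann sum, we find finitely many distinct points $x_i$ with $\nabla g_*(x_i)\neq0$, and numbers $m_i\neq0$, such that
\begin{equation}\label{eq:masses}
\sum_i|m_i|\leq\|h\|_{L^1},\qquad\Big\|\sum_im_i\,\eta_{\sigma\sqrt\delta}(\cdot-x_i)-P_\delta h\Big\|_{W^{1,r^*}}\leq\delta .
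\end{equation}
Let $\Theta(x)=\tau\sum_im_i\varphi((x-x_i)/\tau)$. By Lemma \ref{lem:bump} and the decay of $\nabla(\eta_1\star\varphi)$, there are $c_1>0$ and $C_1\geq\|\nabla g_*\|_{L^\infty}+1$ such that, for large $N$,
\[
|\nabla P_{\dt}\Theta|\leq C_1\ \text{ on }\R^d,\qquad|\nabla P_{\dt}\Theta|\geq c_1\ \text{ on }\supp\Theta .
\]

\emph{Definition of the states.} Let $K=\max(4,8C_1/c_1)$, $k_1=\lfloor(1-\delta)N\rfloor$ and
\[
a_k=(1-1/K)\,K^{k-k_1}\tau^{-d-1}.
\]
Let $k_0$ be the index for which $K\leq a_{k_0}<K^2$. For large $N$, we have $0\leq k_1-k_0\leq C\log N$, so that $t_{k_0}\to1-\delta$. Set $s_k=a_k\Theta$ for $k_0\leq k\leq k_1$ and $s_k=0$ otherwise. Define $f_1=P_{\dt}\one_A$ and
\[
f_{k+1}=P_{\dt}\big(f_k+\dt\,I(f_k)+s_k\big).
\]

\emph{The states come from a small control.} Let $G_k=\|\nabla f_k\|_{L^\infty}$. By Lemma \ref{lem:consistent}, $f_{k_0}=g^A_{k_0}\to g_*$ in $W^{1,\infty}$, so that $G_{k_0}\leq C_1$ for large $N$. If $L\dt\leq1$ and $k_0\leq k\leq k_1$, then
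\[
G_{k+1}\leq2G_k+C_1a_k,\qquad|\nabla f_{k+1}|\geq c_1a_k-2G_k\ \text{ on }\supp\Theta .
\]
The first inequality gives $G_k\leq2C_1a_k/K$ by induction. The second then gives $|\nabla f_{k+1}|\geq c_1a_k/2=c_1a_{k+1}/(2K)$ on $\supp\Theta$. On the same set, $|\nabla f_{k_0}|\geq\frac12\min_i|\nabla g_*(x_i)|\geq c\,a_{k_0}$ for large $N$. Since $a_k\geq1$ for $k\geq k_0$, and $\chi(z)/|z|$ is positive and nondecreasing in $|z|>0$, it follows that
\[
\chi(\nabla f_k)\geq c\,a_k\quad\text{on }\supp\Theta,\qquad k_0\leq k\leq k_1 .
\]
The sequence $(f_k)$ therefore solves \eqref{eq:scheme} with $v_k=0$ and $u_k=s_k/(\dt\,\chi(\nabla f_k))$, where $u_k=0$ wherever $s_k=0$. One has $|u_k|\leq C\tau/\dt\leq C/\tau$. Each $u_k$ is supported on a set of measure at most $C\tau^d$, and at most $C\log N$ of them are nonzero. Hence
\[
\|u\|_{p,r}\leq C\tau^{d/r-1}(\dt\log N)^{1/p}\leq CN^{(1-\mu)/2}(\log N)^{1/p}.
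\]

\emph{The end point.} By \eqref{eq:duhamel},
\[
f_N-g_N^A=\sum_{k=k_0}^{k_1}P_{1-t_k}s_k+\dt\sum_{k=k_0+1}^{N-1}P_{1-t_k}\big(I(f_k)-I(g_k^A)\big).
\]
The number $\tau^{d+1}\sum_{k=k_0}^{k_1}a_k$ is at most $1$ and tends to $1$. Since $\int\varphi=1$, the first sum converges in $W^{1,r^*}$ to $\sum_im_i\eta_{\sigma\sqrt\delta}(\cdot-x_i)$. Moreover,
\[
\|f_k-g_k^A\|_{L^1}\leq e^L\sum_j\|s_j\|_{L^1}\leq e^L\|\varphi\|_{L^1}\|h\|_{L^1}.
\]
As $I$ is bounded and Lipschitz, $I(f_k)-I(g_k^A)$ is bounded in $L^1\cap L^\infty$ independently of $\delta$. By \eqref{eq:heat}, the second sum has norm at most $C_2\sqrt\delta$ in $W^{1,r^*}$ for large $N$, with $C_2$ independent of $\delta$. Using $g_N^B-g_N^A\to h$ and \eqref{eq:masses}, we conclude that
\[
\limsup_{N\to\infty}\|f_N-g_N^B\|_{W^{1,r^*}}\leq\|P_\delta h-h\|_{W^{1,r^*}}+\delta+C_2\sqrt\delta ,
\]
which is less than $\eps$ for small enough $\delta$.
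\end{proof}

\section{Summary}
For bounded Lipschitz shapes in dimension $d\geq2$, the Allen-Cahn discrepancy of section \ref{sec:oc} distinguishes shapes exactly when $\min(p,r)\geq2$ or $1/p+d/r\leq1$. Its explicit time discretization does so uniformly in the time step exactly when $2/p+d/r\leq1$. A quadratic cost on the normal velocity is therefore meaningful for the evolution equation, but its value cannot be computed by refining the scheme \eqref{eq:scheme}. We have not determined the exact power of the logarithm in Theorem \ref{th:cont} outside the range $p\leq r<dp$, or the threshold for the bound-preserving scheme used in the experiments of \cite{SDY}.

\begin{thebibliography}{99}

\bibitem{Beg} M.~F. Beg, M.~I. Miller, A.~Trouv\'e and L.~Younes. Computing large deformation metric mappings via geodesic flows of diffeomorphisms. \emph{Int. J. Comput. Vis.}, 61:139--157, 2005.

\bibitem{CM} D.~Cioranescu and F.~Murat. Un terme \'etrange venu d'ailleurs. In \emph{Nonlinear Partial Differential Equations and Their Applications, Coll\`ege de France Seminar, Vol.~II}. Pitman, 1982.

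\bibitem{Friedman} A.~Friedman. On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations. \emph{J. Math. Mech.}, 7:43--59, 1958.

\bibitem{JM} R.~L. Jerrard and C.~Maor. Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. \emph{Ann. Global Anal. Geom.}, 55:631--656, 2019.

\bibitem{KM} R.~V. Kohn and S.~M\"uller. Surface energy and microstructure in coherent phase transitions. \emph{Comm. Pure Appl. Math.}, 47:405--435, 1994.

\bibitem{Krylov76} N.~V. Krylov. Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. \emph{Siberian Math. J.}, 17:226--236, 1976.

\bibitem{Krylov20} N.~V. Krylov. On time inhomogeneous stochastic It\^o equations with drift in $L_{d+1}$. arXiv:2005.08831, 2020.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

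\bibitem{LBL} C.~Le~Bris and P.-L. Lions. Existence and uniqueness of solutions to Fokker-Planck type equations with irregular coefficients. \emph{Comm. Partial Differential Equations}, 33:1272--1317, 2008.

\bibitem{LM} J.-L. Lions and B.~Malgrange. Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.}, 8:277--286, 1960.

\bibitem{LuS} J.~Lu and S.~Steinerberger. Optimal trapping of Brownian motion: a nonlinear analogue of the torsion function. arXiv:1908.06273, 2019.

\bibitem{MM} P.~W. Michor and D.~Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. \emph{Doc. Math.}, 10:217--245, 2005.

\bibitem{Nazarov} A.~I. Nazarov. On the maximum principle for parabolic equations with unbounded coefficients. arXiv:1507.05232, 2015.

\bibitem{RT} J.~Rauch and M.~Taylor. Potential and scattering theory on wildly perturbed domains. \emph{J. Funct. Anal.}, 18:27--59, 1975.

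\bibitem{SDY} D.~Solano, J.~Darbon and L.~Younes. Shape alignment via Allen-Cahn nonlinear-convection. arXiv:2504.16281, 2025.

\bibitem{Thompson} D'A.~W. Thompson. \emph{On Growth and Form}. Cambridge University Press, 1917.

\bibitem{Tso} K.~Tso. On an Aleksandrov-Bakel'man type maximum principle for second-order parabolic equations. \emph{Comm. Partial Differential Equations}, 10:543--553, 1985.

\bibitem{Xia} Q.~Xia. Optimal paths related to transport problems. \emph{Commun. Contemp. Math.}, 5:251--279, 2003.

\bibitem{Younes} L.~Younes. \emph{Shapes and Diffeomorphisms}. Springer, second edition, 2019.

\end{thebibliography}

\end{document}
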